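# The Price of Efficiency in Online Control with Memory: Tight Dynamic Regret for Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient online controllers rest on a reduction to Online Convex Optimization with Memory (OCO-M). On a time-varying plant, the resulting regret bounds can be linear in the horizon $T$ even against one fixed feedback gain. We determine what is achievable, with and without limits on computation.

Let $C_T$ be the path length of the comparator's gains, $P_T$ the variation of the plant, $d$ the dimension and $\gamma$ the stability margin. Up to factors polynomial in the system parameters and $\log T$, the minimax dynamic regret is $\sqrt{T(1+C_T)}$, however the plant varies. For polynomial-time controllers the rate is instead
$$\sqrt T\,(1+C_T)^{\eta}\,(1+C_T+P_T)^{1/2-\eta},\qquad \eta=\Theta(\gamma/\log d).$$
We give a projection-free controller with this regret, and a matching lower bound under a hardness assumption for noisy XOR. The standard assumption on learning parities with noise already excludes regret $T^{1-\epsilon}$ in polynomial time.

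The barrier disappears when the noise is stochastic and the costs are smooth and strongly convex. For fixed conditioning and stability margin, we then obtain polylogarithmic regret in polynomial time against every fixed stabilizing gain, on an arbitrarily varying plant.

## 1. Introduction

Online non-stochastic control (Agarwal et al., 2019a) is a game between a controller and an adversary on the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t. \tag{1}$$
The controller chooses $u_t$ before learning the convex cost $c_t$ and the disturbance $w_t$. It is compared with a linear feedback policy $u_t=K_tx_t$ selected in hindsight.

The cost of that policy is not convex in its gains. The standard remedy is to learn the *response* of the input to past disturbances, which is an OCO-M problem. Zhou, Xu and Tzoumas (2023) use this route to seek a fast controller that competes with time-varying gains on a time-varying plant. Three challenges stand in the way.

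- **Challenge I: The Plant Moves the Comparator.** The response of a fixed gain changes whenever $(A_t,B_t)$ does. Existing path-length bounds charge for this movement, so they can be vacuous even for a static comparator.
- **Challenge II: Memory Multiplies the Gains.** The response to a disturbance $i$ steps old is a polynomial of degree $i$ in the gains, with coefficients that change every round.
- **Challenge III: Offline Hardness Is Inconclusive.** Finding the best fixed gain for a time-varying plant is NP-hard (Minasyan et al., 2021). But a controller need not find that gain in order to match its cost.

**Need.** *We need the optimal dynamic regret against linear feedback on time-varying plants, and we need to know whether an efficient controller can attain it.*

As is standard, the controller is given stabilizing baseline gains $K_t^0$. We separate the two sources of non-stationarity:
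$$C_T\triangleq\sum_{t=2}^T\|K_t-K_{t-1}\|,$$
$$P_T\triangleq\sum_{t=2}^T\big(\|A_t-A_{t-1}\|+\|B_t-B_{t-1}\|+\|K^0_t-K^0_{t-1}\|\big).$$

**Table 1.** Regret against linear feedback on time-varying plants, up to factors polynomial in the system parameters and $\log T$.

| Reference | Setting | Time | Regret |
|---|---|---|---|
| Tracking the response (Zhao et al., 2022; Zhou et al., 2023) | Adversarial | Polynomial | $\sqrt{T(1+C_T+P_T)}$ at best |
| Theorem 2; Corollary 1(i) | Adversarial | Exponential | $\sqrt{T(1+C_T)}$, optimal |
| Theorem 3; Corollary 1(iii) | Adversarial | Polynomial | $\sqrt T(1+C_T)^\eta(1+C_T+P_T)^{1/2-\eta}$, conditionally optimal up to the constant in $\eta$ |
| Theorem 4 | Stochastic noise; smooth, strongly convex costs; fixed conditioning and margin | Polynomial | $\sqrt{T(1+C_T)}$; polylogarithmic if $C_T=0$ |

**Contributions.**

- *Algorithmic Contributions.* We give an OCO-M algorithm, Meta-Dict, and derive the controllers in Table 1. None needs to know $C_T$ or $P_T$.
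- *Lower Bounds.* We prove that efficient controllers must pay for plant variation (Theorem 5), which confirms the hardness suggested by Minasyan et al. (2021) under cryptographic assumptions. The result covers randomized controllers of any form. It holds for a fixed cost and a fully actuated, contractive plant whose entire future is known.
- *Technical Contributions.* We show how to linearize a long matrix product at a possibly *destabilizing* gain, so that the error at every stabilizing gain is quadratic and free of the dimension (Lemma 4). Under stochastic noise, the curvature of the cost absorbs this error. Only a bounded number of lags then need an exact convex description.

## 2. Related Work

**OCO with Memory.** Weinberger and Ordentlich (2002) and Anava et al. (2015) bound static regret. Zhao et al. (2022) bound dynamic regret in terms of path length. Zhou et al. (2023) give a projection-free method whose bound also contains loss and gradient variations.

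**Online Control of Time-Varying Systems.** Gradu et al. (2023) prove adaptive regret bounds against disturbance-action policies. Zhou et al. (2023) express time-varying feedback as such a policy. We use their formula (3), whose path length is the one that enters their bound.

Minasyan et al. (2021) show that the two policy classes differ on time-varying plants. They also prove the offline hardness mentioned above, and give an inefficient no-regret method against fixed gains. Lin et al. (2023) obtain local regret when the policy cost is non-convex.

For time-invariant plants, Xu (2026) treats general policy classes through counterfactual trajectories, an idea that our net dictionary shares. Agarwal et al. (2019b) prove logarithmic regret for such plants under stochastic noise and strongly convex costs.

**Tools Taken from Earlier Work.** Meta-Dict combines known devices:

- exponential potentials (McMahan and Orabona, 2014; Kotłowski, 2017);
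- sums of learners over a dictionary (Cutkosky, 2019; Zhang et al., 2023);
- interleaving to handle delay (Weinberger and Ordentlich, 2002);
- rescaling in place of projection (Mhammedi, 2022).

Our dictionaries use chaining (Gaillard and Gerchinovitz, 2015) and polynomial lifting (Shalev-Shwartz et al., 2011). Encoding noisy parities in a sequential model goes back to Kearns et al. (1994).

## 3. Problem Formulation

Throughout, $d,T\ge2$, $\kappa,W\ge1$ and $\gamma\in(0,1/2]$. We set
$$\rho\triangleq1-\gamma,\qquad \bar\rho\triangleq1-\gamma/2,\qquad H\triangleq\lceil\gamma^{-1}\ln T\rceil,\qquad \lambda\triangleq2\kappa^2d^2 .$$
The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The symbol $\tilde O$ hides a fixed polynomial in $d,\kappa,W,1/\gamma,\log T$. Upper bounds on time use real arithmetic, with singular value decompositions and semidefinite programs treated as exact polynomial-time steps.

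Decisions are tuples $M=(M^{[0]},\dots,M^{[H-1]})$ of $d\times d$ matrices, with the Frobenius inner product. The domain is
$$\mathcal M\triangleq\{M:\|M^{[i]}\|\le2\kappa^2\text{ for all }i\}.$$
Sections 3–5 apply equally to tuples with fewer blocks.

When the losses are jointly convex, linearization turns memory into delay: the gradient with respect to a decision is known once that decision has left the memory.

**Problem 1 (Linearized OCO-M with a Dictionary).** A *dictionary* $\mathcal D$ is a finite set of *atoms*. An atom $b$ is a sequence of linear maps $\Phi^b_t$, of norm at most one, from a Euclidean space to tuples. In round $t$ the learner sees every $\Phi_t^b$ and chooses $M_t\in\mathcal M$. After round $t+H$ it receives a tuple $G_t$ with $\|G_t\|_F\le\bar G$, where $\bar G=\tilde O(1)$ is known. It aims to minimize $\sum_t\langle G_t,M_t-M_t^*\rangle$ against sequences $M_t^*\in\mathcal M$.

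**Definition 1 (Representation).** A *representation* of $(M_t^*)$ is an identity
$$M_t^*=\sum_j\mathbf 1[t\in I_j]\,\Phi_t^{b_j}\theta_j+E_t\qquad(1\le t\le T),$$
where the $I_j$ are finitely many intervals. Its *weight* is $\mathcal N\triangleq\sum_j\|\theta_j\|\sqrt{|I_j|}$ and its *error* is $\mathcal E\triangleq\sum_t\|E_t\|_F$.

## 4. Meta-Dict Algorithm for OCO-M

### 4.1 The Base-Learner

A base-learner receives vectors $g_1,g_2,\dots$ of norm at most one. Put $S_j=-\sum_{l\le j}g_l$ and $\Gamma_j=\sum_{l\le j}1/l$. Given $\nu>0$, its $j$-th output is
$$y_j=\frac{\nu}{2j}\exp\!\Big(\frac{\|S_{j-1}\|^2}{4j}-\frac{\Gamma_{j-1}}4\Big)S_{j-1}.$$

**Lemma 1 (Loss of a Base-Learner).** *For every $n\ge1$,*
$$\sum_{j\le n}\langle g_j,y_j\rangle\le\nu-\nu(en)^{-1/4}e^{\|S_n\|^2/(4n)}.$$

### 4.2 The Meta-Learner

A *dyadic interval* is a subset of $\{1,\dots,T\}$ of the form $\{j2^l+1,\dots,(j+1)2^l\}$.

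**Algorithm 1 (Meta-Dict).**

1. Create a base-learner with $\nu=1/(6TH|\mathcal D|)$ for each atom $b$, dyadic interval $I$ and residue $r$ modulo $3H$. It is *active* in the rounds $t\in I$ with $t\equiv r$.
2. In round $t$, let $Z_t$ be the sum of $\Phi^b_ty$ over the active base-learners, where $y$ is the learner's output.
3. Play $M_t=Z_t/\zeta_t$, where $\zeta_t=\max\{1,\max_i\|Z_t^{[i]}\|/(2\kappa^2)\}$.
4. If $\zeta_t=1$, set $\Xi_t=0$. Otherwise let $(e,e')$ be a top singular pair of a maximizing block. Let $\Xi_t$ equal $ee'^\top/(2\kappa^2)$ in that block and zero elsewhere.
5. When $G_t$ arrives, set $G_t'=G_t-\min\{0,\langle G_t,M_t\rangle\}\,\Xi_t$. Send $(\Phi_t^b)^\top G_t'/(2\bar G\sqrt{dH})$ to each base-learner that was active in round $t$.

**Remark 1 (No Projections).** The base-learners are unconstrained. Feasibility costs one top singular pair per block.

## 5. Dynamic Regret Guarantees of Meta-Dict

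**Theorem 1 (Dynamic Regret Bound of Meta-Dict).** *If $M_t^*\in\mathcal M$ has a representation of weight $\mathcal N$ and error $\mathcal E$, then*
$$\sum_t\langle G_t,M_t-M_t^*\rangle\le\tilde O\Big(1+\mathcal E+\mathcal N\sqrt{\ln(|\mathcal D|(2+\mathcal N))}\Big).$$

**Lemma 2 (Weight and Path Length).** *Suppose $\|\theta_t\|\le R$ and $\sum_t\|\theta_t-\theta_{t-1}\|\le RD$. Then $(\Phi^b_t\theta_t)$ has a representation with no error and weight at most $11R\sqrt{T(1+D)}$.*

Appendix A proves Lemmas 1 and 2 and Theorem 1.

## 6. Application to Non-Stochastic Control

### 6.1 The Control Problem

**Problem 2 (Control of a Time-Varying Plant).** The system (1) starts at $x_1=0$, with $x_t,u_t\in\mathbb R^d$. In round $t$ the controller observes $x_t,A_t,B_t,K_t^0$ and chooses $u_t$. It pays $c_t(x_t,u_t)$ and receives a subgradient at that point.

**Definition 2 (Stable Gains).** A sequence $(K_t)$ is *stable* if $\|K_t\|\le\kappa$ and every product of $i$ consecutive matrices $F_t\triangleq A_t+B_tK_t$ has norm at most $\kappa\rho^i$.

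Stability of each $F_t$ separately would not imply this product bound, which is also the property that the analysis of Zhou et al. (2023) uses.

**Assumption 1 (Bounded Plant).** $\|A_t\|,\|B_t\|\le\kappa$, $\|w_t\|\le W$, and $(K_t^0)$ is stable.

**Assumption 2 (Convex Costs).** Each $c_t$ is convex, with subgradients of norm at most $\kappa(1+\|(x,u)\|)$.

**Definition 3 (Dynamic Policy Regret).** Let $(x_t^*,u_t^*)$ be the trajectory of $u_t^*=K_tx_t^*$ under the same matrices and disturbances. Then
$$\mathrm{Regret}_T\triangleq\sum_tc_t(x_t,u_t)-\sum_tc_t(x^*_t,u^*_t).$$

**Reduction to OCO-M.** For $s\le0$, set $A_s,B_s,w_s$ to zero and $K_s=K_1$. Past disturbances are recovered from (1). Our controllers play
$$u_t=K_t^0x_t+v_t,\qquad v_t=\sum_{i<H}M_t^{[i]}w_{t-1-i}. \tag{2}$$
The comparator's response is
$$M_t^{*[i]}\triangleq(K_t-K_t^0)F_{t-1}\cdots F_{t-i},\qquad\|M_t^{*[i]}\|\le2\kappa^2\rho^i. \tag{3}$$
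Write $v_t^*=\sum_{i<H}M_t^{*[i]}w_{t-1-i}$.

The pair $(x_s,u_s)$ is affine in $(v_1,\dots,v_s)$. Let $J_{s,t}$ be its Jacobian with respect to $v_t$, and define
$$p_t\triangleq\sum_{s=t}^{\min\{t+H,T\}}J_{s,t}^\top\nabla c_s(x_s,u_s),\qquad G_t^{[i]}\triangleq p_tw_{t-1-i}^\top .$$

**Proposition 1 (Reduction).** *If every $M_t\in\mathcal M$, then $\|G_t\|_F=\tilde O(1)$, and against every stable comparator*
$$\mathrm{Regret}_T\le\sum_t\langle G_t,M_t-M_t^*\rangle-\alpha\sum_t\|v_t-v_t^*\|^2+\tilde O(1).$$
*Here $\alpha=0$ in general, and $\alpha=1/(4\kappa^2)$ if the costs are $1$-strongly convex.*

### 6.2 Two Dictionaries

**The Net Dictionary.** The response of a frozen gain $K$ is
$$\Psi_t^{[i]}(K)\triangleq(K-K_t^0)(A_{t-1}+B_{t-1}K)\cdots(A_{t-i}+B_{t-i}K).$$
Call $K$ *admissible at $t$* if $\|K\|\le\kappa$ and every product of $i$ consecutive matrices $A_s+B_sK$ with $t-H<s<t$ has norm at most $\kappa\bar\rho^i$.

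Let $\delta=\gamma/(4\kappa^2)$ and $\epsilon_l=2^{-l}\delta$ for $0\le l\le\lceil\log_2T\rceil$. Let $\mathcal K_l$ be an $(\epsilon_l/2)$-net of $\{\|K\|\le\kappa\}$ of size $(\kappa dT/\gamma)^{O(d^2)}$. The atoms are one-dimensional:

- $\Psi_t(K)$, for $K\in\mathcal K_0$;
- $2^l(\Psi_t(K)-\Psi_t(K'))$, for $K\in\mathcal K_l$ and $K'\in\mathcal K_{l-1}$ with $\|K-K'\|\le3\epsilon_l$.

An atom is set to zero in rounds where one of its gains is not admissible. All atoms are divided by a common $\tilde O(1)$ bound on their norms (Lemma 3).

**The Lifted Dictionary.** Let $z(K)=(1,\operatorname{vec}K)\in\mathbb R^{d^2+1}$. Each factor in (3) is linear in the corresponding vector $z(K_s)$. Hence
$$M_t^{*[i]}=\Lambda_{t,i}\big(z(K_t)\otimes\cdots\otimes z(K_{t-i})\big) \tag{4}$$
for a linear map $\Lambda_{t,i}$ known in round $t$.

This map sends each basis tensor to a product of $i+1$ matrices of norm at most $\kappa$. Its norm is therefore at most $\sqrt d\,(\kappa\sqrt{d^2+1})^{i+1}$. The *lift of lag $i$* is $\Lambda_{t,i}$ divided by this bound and placed in block $i$.

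The dictionary contains the identity map onto each block, and the lifts of the lags $i<H$ with $\lambda^{2i}\le7\kappa T$.

### 6.3 Dynamic Regret Guarantees

Both controllers below are deterministic. Their bounds hold for every sequence satisfying Assumptions 1 and 2, simultaneously for all stable comparators. The proofs are in Appendix B.

**Theorem 2 (Minimax Rate).** *With the net dictionary, Meta-Dict takes time $(\kappa dT/\gamma)^{O(d^2)}$ and ensures*
$$\mathrm{Regret}_T\le\tilde O\big(\sqrt{T(1+C_T)}\big).$$

**Theorem 3 (Polynomial-Time Rate).** *With the lifted dictionary, Meta-Dict takes time $\tilde O(\sqrt T)$ per round and ensures*
$$\mathrm{Regret}_T\le\tilde O\Big(\sqrt T\,(1+C_T)^{\eta}(1+C_T+P_T)^{1/2-\eta}\Big),\qquad\eta=\frac{\gamma}{2(\gamma+\ln\lambda)}.$$

In particular, the regret against a fixed gain is $\tilde O(T^{1-\eta})$ however fast the plant varies.

### 6.4 Stochastic Noise and Strongly Convex Costs

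**Assumption 3 (Excitation and Curvature).**

- The plant matrices, baseline gains, costs and comparator are fixed before play.
- Each $c_t$ is $1$-strongly convex, with a $\kappa$-Lipschitz gradient.
- The $w_t$ are independent, with mean zero and covariance at least $I$.
- $\operatorname{Var}f(w_t)\le\kappa$ for every $1$-Lipschitz function $f$.

For example, uniform noise on $[-\sqrt3,\sqrt3]^d$ qualifies with $\kappa=2$ in every dimension.

**Theorem 4 (Plant Variation Is Free under Excitation).** *Let $h=\lceil c_0\gamma^{-1}\ln^2(\kappa/\gamma)\rceil$ for a large absolute constant $c_0$. Under Assumptions 1–3, each of the following is achieved by a controller taking time $\tilde O(\lambda^{O(h)})$ per round:*

*(a) $\mathbb E\,\mathrm{Regret}_T\le\tilde O\big(\lambda^h\sqrt{T(1+C_T)}\big)$ against every stable comparator;*

*(b) $\mathbb E\,\mathrm{Regret}_T\le\tilde O(\lambda^{2h})$ against every stable fixed gain.*

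**Remark 2 (Novelty of Theorem 4).** The exponent $h$ depends on neither $d$ nor $T$. For fixed $\kappa$ and $\gamma$, both the time per round and the regret in (b) are $\mathrm{poly}(d,\log T)$. Lifting all lags would instead take $d^{\Theta(\log T)}$ parameters.

The controllers lift only the first $h$ lags. They read an estimate of the gain from lag zero and linearize the remaining lags around it. Appendix C gives the construction and proof.

## 7. Lower Bounds

**Definition 4 (Noisy XOR).** Draw a secret $s\in\{\pm1\}^{k\times N}$ uniformly. A *planted* sample consists of a uniform index $(i_1,\dots,i_k)\in[N]^k$ and the label $\prod_ls_{l,i_l}$, flipped with probability $1/8$. In a *null* sample the label is an independent uniform sign.

The problem $\mathrm{XOR}(N,k,J)$ is *hard for time $\tau$* if no randomized algorithm with that running time distinguishes $J$ planted samples from $J$ null samples with advantage above $1/8$.

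**Theorem 5 (Control Solves Noisy XOR).** *Let $N,k,J,S$ be positive integers with $d\ge2kN+2$ and $T>(4k+2)JS$, and let $\gamma$ be rational. Consider a possibly randomized controller with total running time $\tau$. Suppose $\mathrm{XOR}(N,k,J)$ is hard for a certain fixed polynomial in $d,T,\tau$ and the bit length of $\gamma$.*

*Then there are an instance and a stable comparator, both fixed in advance, with $C_T\le2(S-1)$, $P_T\le2JS$ and*
$$\mathbb E\,\mathrm{Regret}_T\ge\tfrac1{200}(1-\gamma)^{2k+1}\sqrt{TJS}.$$
*The instance has $\kappa=W=1$, $B_t=I$, $K^0_t=0$ and a fixed $1$-Lipschitz cost. The bound holds even if all the $A_t$ are announced at the start.*

Learning Parity with Noise (LPN) is the analogous distinguishing problem for a secret parity of $n$ uniform bits, with noise rate $1/8$. The best known algorithms take time $2^{O(n/\log n)}$ (Blum et al., 2003). For the sharp exponent we need a stronger hypothesis.

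**Assumption 4 (Hardness of Noisy XOR).** There is $c\in(0,1/2)$ such that $\mathrm{XOR}(N,k,J)$ is hard for time $2^{N^c}$ whenever $N$ is large, $1/c\le k\le N^c$ and $J\le N^{ck}$.

This is a subexponential, partite variant of the random XOR assumption used by Daniely (2016). For constant $k$, sum-of-squares lower bounds support assumptions of this kind (Kothari et al., 2017).

**Corollary 1 (Optimality).**

*(i) Unconditionally, if $d\ge4$ and $T>6S$, every controller can be forced to have regret $\Omega(\sqrt{TS})$ against a comparator with $C_T\le2(S-1)$.*

*(ii) Suppose LPN has no polynomial-time algorithm, and let $\epsilon>0$. Then no polynomial-time controller guarantees $\tilde O(T^{1-\epsilon})$, or $\tilde O(\sqrt T(1+P_T)^{1/2-\epsilon})$, against fixed gains. If LPN has no $2^{O(\sqrt n)}$-time algorithm, this holds already for $\kappa=1$ and $\gamma=1/2$.*

*(iii) Under Assumption 4 there is $c'>0$ with the following property. Let $d$ be large, $T,\tau\le2^{d^{c'}}$ and $JS\le c'T/\ln T$. Every controller with running time $\tau$ can be forced to have regret*
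$$\Omega\big(\sqrt{TS}\;J^{1/2-O(\gamma/\ln d)}\big)\quad\text{with } C_T\le 2S,\ P_T\le2JS.$$

On the instances in (iii), Theorem 3 gives $\tilde O(\sqrt{TS}\,J^{1/2-\eta})$ with $\eta=\Theta(\gamma/\ln d)$. The two exponents therefore agree up to the constant in $\eta$. Appendix D contains the proofs.

## 8. Conclusion

Plant variation does not affect the minimax rate against linear feedback, but it governs the rate of efficient controllers. Stochastic excitation together with curvature removes this gap for fixed $\kappa$ and $\gamma$.

The computational lower bounds are conditional, and we have not optimized the factors hidden by $\tilde O$. We leave open the exact constant in $\eta$, and both the best exponent $h$ and the best dependence on $C_T$ in Theorem 4.

## Appendix A. Dynamic Regret Analysis of Meta-Dict

### A.1 Proof of Lemma 1

Let $U_0=\nu$ and $U_j=\nu\exp(\|S_j\|^2/(4j)-\Gamma_j/4)$. Expanding $\|S_j\|^2$ gives
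$$U_j\le\nu\exp\!\Big(\frac{\|S_{j-1}\|^2}{4j}-\frac{\Gamma_{j-1}}4\Big)\exp\!\Big(-\frac{\langle g_j,S_{j-1}\rangle}{2j}\Big).$$
Apply $e^z\le z+e^{z^2}$ to the last factor. Since $S_0=0$, and $1/j+1/j^2\le1/(j-1)$ for $j\ge2$, we obtain $U_j\le U_{j-1}-\langle g_j,y_j\rangle$. Sum over $j$ and use $\Gamma_n\le\ln(en)$. ∎

### A.2 Proof of Theorem 1

**Rescaling.** We claim that
$$\langle G_t,M_t-M_t^*\rangle\le\langle G_t',Z_t-M_t^*\rangle.$$
If $\zeta_t=1$ or $\langle G_t,M_t\rangle\ge0$, then $G_t'=G_t$, and the claim follows from $Z_t=\zeta_tM_t$.

Otherwise, $\langle\Xi_t,Z_t\rangle=\zeta_t$ gives $\langle G'_t,Z_t\rangle=0$. Moreover, $\langle\Xi_t,M_t^*\rangle\le1$ gives $-\langle G_t',M_t^*\rangle\ge\langle G_t,M_t-M_t^*\rangle$. This proves the claim.

Since $\|M_t\|_F\|\Xi_t\|_F\le\sqrt{dH}$, the tuple $g_t=G'_t/(2\bar G\sqrt{dH})$ has norm at most one. It remains to bound $\sum_t\langle g_t,Z_t-M_t^*\rangle$.

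**The learner's loss.** Each base-learner receives its feedback before it is next active. Let $Q$ be the largest final value of $\|S_n\|/\sqrt n$ among those that are ever active. There are at most $1/\nu$ base-learners, so Lemma 1 gives
$$\sum_t\langle g_t,Z_t\rangle\le1-\nu'e^{Q^2/4},\qquad\nu'=\nu(eT)^{-1/4}.$$

**The comparator's loss.** For a dyadic interval $I$, Cauchy–Schwarz over the residues gives
$$-\sum_{t\in I}\langle g_t,\Phi_t^b\theta\rangle\le Q\|\theta\|\sqrt{3H|I|}.$$
Any interval is a disjoint union of dyadic intervals, at most two of each length. The same bound therefore holds for every interval with an extra factor $7$. With $\mathcal N'=7\sqrt{3H}\,\mathcal N$, we get
$$\sum_t\langle g_t,Z_t-M_t^*\rangle\le1+\mathcal E+Q\mathcal N'-\nu'e^{Q^2/4}.$$
If $Q^2\ge8\ln(1+2\mathcal N'/\nu')$, the last two terms have a non-positive sum, because $e^{Q^2/8}\ge Q/2$. Otherwise their sum is at most $\mathcal N'\sqrt{8\ln(1+2\mathcal N'/\nu')}$. ∎

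### A.3 Proof of Lemma 2

Put $\theta^0_t=0$. For $l\ge1$, let $\theta^l$ start at $\theta_1$ and reset to $\theta_t$ whenever its distance from $\theta_t$ exceeds $R2^{-l}$. It resets at most $2^lD$ times, and it equals $\theta$ for all large $l$.

The difference $\theta^l-\theta^{l-1}$ has norm at most $3R2^{-l}$. It is piecewise constant with at most $1+2^{l+1}D$ pieces. By Cauchy–Schwarz, the total weight is at most
$$\sum_{l\ge1}3R2^{-l}\sqrt{T(1+2^{l+1}D)}\le11R\sqrt{T(1+D)}.\qquad∎$$

## Appendix B. Dynamic Regret Analysis of Non-Stochastic Control

We repeatedly use the identity
$$f_0\cdots f_i-f_0'\cdots f_i'=\sum_{j=0}^if_0\cdots f_{j-1}(f_j-f_j')f'_{j+1}\cdots f'_i. \tag{5}$$
Since $C_T\le2\kappa T$, we also have $1+C_T=\tilde O(\sqrt{T(1+C_T)})$.

### B.1 Proof of Proposition 1

Under (2), the state obeys $x_{t+1}=(A_t+B_tK^0_t)x_t+B_tv_t+w_t$. Hence $\|J_{s,t}\|\le4\kappa^3\rho^{s-t}$. If all $v_t$ are $\tilde O(1)$, then so are all states, inputs and cost subgradients. In particular, $\|G_t\|_F=\tilde O(1)$.

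Unrolling the comparator's dynamics gives
$$u_t^*-K_t^0x_t^*=\sum_{i\ge0}M_t^{*[i]}w_{t-1-i}.$$
Since $\rho^H\le1/T$, this differs from $v_t^*$ by $\tilde O(1/T)$. Replacing it by $v_t^*$ in every round changes the total cost by $\tilde O(1)$.

The total cost is convex in $(v_t)_t$. At the played sequence, it has a subgradient whose $t$-th block is within $\tilde O(1/T)$ of $p_t$. Also, $\langle p_t,v_t-v_t^*\rangle=\langle G_t,M_t-M_t^*\rangle$. This proves the case $\alpha=0$.

Strong convexity subtracts a further $\frac12\sum_t\|(\Delta x_t,\Delta u_t)\|^2$, where $\Delta$ denotes the difference between the trajectories of $v$ and $v^*$. Finally,
$$\|v_t-v_t^*\|^2=\|\Delta u_t-K^0_t\Delta x_t\|^2\le2\kappa^2\|(\Delta x_t,\Delta u_t)\|^2.\qquad∎$$

### B.2 Proof of Theorem 2

Let $\omega_t=\sum_{s=t-H+1}^t\|K_s-K_{s-1}\|$, so that $\sum_t\omega_t\le HC_T$. Call round $t$ *calm* if $\omega_t\le\delta$. In any other round, a quantity of size $\tilde O(1)$ is also $\tilde O(\omega_t)$.

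**Lemma 3 (Frozen Gains).**

*(a) If $K$ and $K'$ are admissible at $t$, then $\|\Psi_t(K)\|_F=\tilde O(1)$ and $\|\Psi_t(K)-\Psi_t(K')\|_F=\tilde O(\|K-K'\|)$.*

*(b) If $t$ is calm, every $K$ with $\|K\|\le\kappa$ and $\|K-K_t\|\le\delta$ is admissible at $t$. Moreover, $\|M_t^*-\Psi_t(K_t)\|_F=\tilde O(\omega_t)$.*

*Proof.* Part (a) follows from (5), since all partial products have norm at most $2\kappa^2$.

For (b), each matrix $A_s+B_sK$ in the window differs from $F_s$ by at most $2\kappa\delta$. Expand a product of $i$ such matrices. A term with $j$ perturbations has norm at most $\kappa^{j+1}(2\kappa\delta)^j\rho^{i-j}$. The sum of all terms is at most $\kappa(\rho+2\kappa^2\delta)^i=\kappa\bar\rho^i$. The last claim follows from (5) again. ∎

For each level $l$, keep a point $K_t^l\in\mathcal K_l$. Set it to a nearest net point at $t=1$ and whenever its distance from $K_t$ exceeds $\epsilon_l$. It changes at most $2C_T/\epsilon_l$ times.

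In round $t$, use the atom of $K_t^l$ at level $l=0$, and the atom of the pair $(K_t^l,K_t^{l-1})$ at each level $l\ge1$. Give level $l$ the coefficient $2^{-l}$ times the normalizing constant. The weight is
$$\tilde O\Big(\sum_l2^{-l}\sqrt{T(1+3C_T/\epsilon_l)}\Big)=\tilde O\big(\sqrt{T(1+C_T)}\big).$$

In a calm round all these gains are admissible, so the sum telescopes to the response of a gain within $1/T$ of $K_t$. Lemma 3 then gives $\|E_t\|_F=\tilde O(\omega_t+1/T)$. In the other rounds, $\|E_t\|_F=\tilde O(1)$. Thus $\mathcal E=\tilde O(1+C_T)$.

Since $\ln|\mathcal D|=\tilde O(1)$, Theorem 1 and Proposition 1 complete the proof. ∎

### B.3 Proof of Theorem 3

We represent each block of $M^*_t$ exactly, in the cheaper of two ways.

**Through the lift.** We have $\|z(K_t)\|^2\le2\kappa^2d$ and $\|z(K)-z(K')\|\le\sqrt d\,\|K-K'\|$. The tensor in (4) therefore has norm at most $R=(2\kappa^2d)^{(i+1)/2}$ and path length at most $RHC_T$.

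The product of $R$ and the normalizing constant of the lift is at most $\sqrt d\,\lambda^{i+1}$. Lemma 2 gives weight
$$\tilde O\big(\lambda^i\sqrt{T(1+C_T)}\big). \tag{6}$$

**Through the identity.** Apply (5) to $M_t^{*[i]}-M_{t-1}^{*[i]}$. Each term contains one difference of successive factors, flanked by consecutive products. The path length of block $i$ is therefore $\tilde O(\rho^i(1+C_T+P_T))$, and its norm is $\tilde O(\rho^i)$. Lemma 2 gives weight
$$\tilde O\big(e^{-\gamma i}\sqrt{T(1+C_T+P_T)}\big). \tag{7}$$

**Combining the two.** Since $1+P_T\le7\kappa T$, the lift belongs to the dictionary whenever the expression in (6) is the smaller one. The minimum of the two expressions is at most their geometric mean with exponents $2\eta$ and $1-2\eta$.

Our choice of $\eta$ gives $\lambda^{2\eta}e^{-\gamma(1-2\eta)}=1$. The geometric mean therefore equals
$$\sqrt T\,(1+C_T)^\eta(1+C_T+P_T)^{1/2-\eta}.$$
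Sum over the $H$ blocks, and apply Theorem 1 and Proposition 1.

Each lift has dimension at most $\lambda^{i+1}=\tilde O(\sqrt T)$, and $O(H\log T)$ base-learners are active in each round. This gives the running time. ∎

## Appendix C. Analysis under Stochastic Noise

### C.1 Linearizing a Product

The current estimate of the gain need not stabilize the plant, so an ordinary Taylor expansion can have an exponentially large remainder. We instead clip the partial products along a balanced binary tree.

**Lemma 4 (Clipped Linearization).** *Let $\mu\ge1$, and let $f_0,\dots,f_i$ be affine maps between $d\times d$ matrices. Suppose each is $\mu$-Lipschitz in the Frobenius norm and satisfies $\|f_j(\hat K)\|\le\mu$. Put $\xi_i=\mu(3\mu)^{\lceil\log_2(i+1)\rceil}$.*

*One can compute in polynomial time an affine map $L$ that is $\xi_i$-Lipschitz in the Frobenius norm, satisfies $\|L(\hat K)\|\le\xi_i$, and obeys*
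$$\|L(K)-f_0(K)\cdots f_i(K)\|_*\le\xi_i^2\,\|K-\hat K\|_F^2$$
*for every $K$ at which all consecutive subproducts have norm at most $\mu$.*

*Proof.* Write $\Pi$ for the product at $K$. By induction we also construct a matrix $\hat\Pi$, independent of $K$, such that
$$\|\hat\Pi\|\le\mu,\qquad\|\hat\Pi-\Pi\|_F\le\xi_i\|K-\hat K\|_F.$$
For a single factor, take $L=f_0$ and $\hat\Pi=f_0(\hat K)$.

Otherwise split the factors into two balanced halves. The claims hold for each half with $\xi=\xi_i/(3\mu)\ge\mu$. Define
$$L(K)=L_1(K)\hat\Pi_2+\hat\Pi_1L_2(K)-\hat\Pi_1\hat\Pi_2 .$$
Its Lipschitz constant and its norm at $\hat K$ are at most $2\mu\xi+\mu^2\le\xi_i$.

Let $\hat\Pi$ be $\hat\Pi_1\hat\Pi_2$ with its singular values clipped at $\mu$. Clipping is the Frobenius projection onto a convex set that contains $\Pi=\Pi_1\Pi_2$. Hence $\|\hat\Pi-\Pi\|_F\le2\mu\xi\|K-\hat K\|_F$.

Finally,
$$\Pi-L(K)=(\Pi_1-L_1(K))\hat\Pi_2+\hat\Pi_1(\Pi_2-L_2(K))+(\Pi_1-\hat\Pi_1)(\Pi_2-\hat\Pi_2).$$
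Since $\|XY\|_*\le\|X\|_F\|Y\|_F$, the nuclear norm of this matrix is at most $(2\mu+1)\xi^2\|K-\hat K\|_F^2\le\xi_i^2\|K-\hat K\|_F^2$. ∎

### C.2 The Controller

Call the blocks with $i<\min\{h,H\}$ the *head* and the remaining blocks the *tail*. Write $Y_t^*$ for the head of $M_t^*$. A *head learner*, specified in C.3, chooses a feasible head $Y_t$ using only feedback from rounds $s\le t-3H$.

Put $\hat K_t=K^0_t+Y_t^{[0]}$. Then $\|\hat K_t\|\le3\kappa^2$ and
$$\hat K_t-K_t=Y_t^{[0]}-Y_t^{*[0]}. \tag{8}$$
For each tail lag $i$, apply Lemma 4 at $\hat K_t$ with
$$f_0(K)=K-K_t^0,\qquad f_j(K)=(A_{t-j}+B_{t-j}K)/\bar\rho,\qquad\mu=6\kappa^3.$$
Call the result $L_{t,i}$, and its linear part $L_{t,i}'$. The error bound of Lemma 4 applies to every gain that is admissible at $t$.

The controller plays (2) with head $Y_t$ and tail $M_t^{[i]}=\bar\rho^iL_{t,i}(\hat K_t)$. The head learner receives $\tilde G_t$, which is the head of $G_t$ with
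$$\sum_{h\le i<H}\bar\rho^i(L'_{t,i})^\top G_t^{[i]}$$
added to block zero.

Let $\alpha=1/(4\kappa^2)$, and let $g_0=(\kappa/\gamma)^{O(1)}\ge1$ be the constant in (10) below, which does not depend on $h$. We have $\xi_i^2=\exp(O(\ln(2\kappa)\ln(i+2)))$. For large $c_0$, this gives $\bar\rho^i\xi_i^2\le e^{-\gamma i/4}$ for all $i\ge h$, and then
$$\sum_{i\ge h}\bar\rho^i\xi_i^2\le\frac{\alpha}{2g_0}. \tag{9}$$
In particular, $M_t\in\mathcal M$ and $\|\tilde G_t\|_F=\tilde O(1)$.

### C.3 Proof of Theorem 4

**Independence.** The feedback of round $s$ is determined by $w_1,\dots,w_{s+H-1}$. Thus $M_t$ is determined by the $w_r$ with $r<t-2H$. For $t>H$, Assumption 3 gives
$$\mathbb E\|v_t-v_t^*\|^2\ge\mathbb E\|M_t-M^*_t\|_F^2\ge\mathbb E\|Y_t-Y_t^*\|_F^2.$$

**A dimension-free gradient bound.** Fix $i<H$ and put $r=t-1-i$. If $r\le0$, then $G_t^{[i]}=0$. Otherwise, condition on every disturbance except $w_r$. Since $r\ge t-H$, this fixes $M_s$ for all $s\le t+H$.

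Changing $w_r$ by a vector $e$ changes each such $v_s$ by at most $2\kappa^2\|e\|$. It changes each $x_s$ by at most $(\kappa+2\kappa^4/\gamma)\|e\|$. Smoothness and the bound $\sum_s\|J_{s,t}\|\le4\kappa^3/\gamma$ then show that $p_t$ is $(\kappa/\gamma)^{O(1)}$-Lipschitz in $w_r$.

For unit vectors $e$ and $e'$, the conditional mean of $\langle e,p_t\rangle\langle e',w_r\rangle$ is a covariance, because $w_r$ has mean zero. Cauchy–Schwarz and the variance condition in Assumption 3 yield
$$\big\|\mathbb E[G_t^{[i]}\mid(w_s)_{s\ne r}]\big\|\le g_0=(\kappa/\gamma)^{O(1)}. \tag{10}$$

**Absorbing the tail.** Let $t$ be calm, so that $K_t$ is admissible. For a tail lag $i$,
$$M_t^{[i]}-M_t^{*[i]}=\bar\rho^iL_{t,i}'(\hat K_t-K_t)+\big[\bar\rho^iL_{t,i}(K_t)-\Psi_t^{[i]}(K_t)\big]+\big[\Psi^{[i]}_t(K_t)-M_t^{*[i]}\big].$$
We pair each of the three terms with $G_t^{[i]}$ and sum over the tail.

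- By (8), the first term is exactly accounted for by the correction in $\tilde G_t$.
- The second term does not depend on $w_{t-1-i}$. Its nuclear norm is at most $\bar\rho^i\xi_i^2\|\hat K_t-K_t\|_F^2$. By (8)–(10), it contributes at most $\frac\alpha2\mathbb E\|Y_t-Y^*_t\|_F^2$ in expectation.
- The third term contributes $\tilde O(\omega_t)$, by Lemma 3.

In rounds that are not calm, and in the first $H$ rounds, both $\langle G_t,M_t-M_t^*\rangle$ and the summand in (11) are $\tilde O(1)$. Proposition 1 therefore gives
$$\mathbb E\,\mathrm{Regret}_T\le\mathbb E\sum_t\Big[\langle\tilde G_t,Y_t-Y_t^*\rangle-\frac\alpha2\|Y_t-Y_t^*\|_F^2\Big]+\tilde O(1+C_T). \tag{11}$$

**Part (a).** Let the head learner be Meta-Dict with the lifts of all head lags. Drop the negative term in (11), and apply (6) and Theorem 1.

**Part (b).** Stack the head lifts into one map $\Phi_t$. It has norm at most one and domain dimension $p\le2\lambda^h$. For a fixed gain, (4) gives $Y_t^*=\Phi_t\theta^*$ with $\|\theta^*\|=\tilde O(\lambda^h)$.

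On each residue class modulo $3H$, run an online Newton step with changing constraints (Hazan et al., 2007; Luo et al., 2016). Index the rounds of one class by $j$, and start from $\hat\theta_1=0$ and $\Sigma_0=I$. Let $\theta_j$ be the $\Sigma_{j-1}$-norm projection of $\hat\theta_j$ onto $\{\theta:\Phi_j\theta\text{ is a feasible head}\}$; this is a semidefinite program. Play $Y_j=\Phi_j\theta_j$, and update
$$\Sigma_j=\Sigma_{j-1}+\alpha\Phi_j^\top\Phi_j,\qquad\hat\theta_{j+1}=\theta_j-\Sigma_j^{-1}\Phi_j^\top\tilde G_j.$$
The constraint set is convex and contains $\theta^*$. Expanding the square gives
$$2\langle\tilde G_j,Y_j-Y_j^*\rangle-\alpha\|Y_j-Y_j^*\|_F^2\le\|\hat\theta_j-\theta^*\|^2_{\Sigma_{j-1}}-\|\hat\theta_{j+1}-\theta^*\|_{\Sigma_j}^2+\|\tilde G_j\|_F^2\operatorname{tr}(\Sigma_j^{-1}\Phi_j^\top\Phi_j).$$
The trace is at most $\alpha^{-1}\ln(\det\Sigma_j/\det\Sigma_{j-1})$. The right side therefore sums to at most $\|\theta^*\|^2+\tilde O(p)=\tilde O(\lambda^{2h})$. Sum over the $3H$ classes and use (11).

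In both parts, each round takes time polynomial in $p$, $d$, $H$ and $\log T$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 5

**The plant.** Use a *source* coordinate, a *sink* coordinate, and coordinates $\mathrm{in}(l,i)$ and $\mathrm{out}(l,i)$ for $l\in[k]$ and $i\in[N]$. We describe a matrix by weighted edges from column to row.

A secret $s$ defines the gain with edges $\mathrm{in}(l,i)\to\mathrm{out}(l,i)$ of weight $\rho s_{l,i}$. An index $(i_1,\dots,i_k)$ defines the matrix $A$ with the following edges, each of weight $\rho$:
$$\text{source}\to\mathrm{in}(1,i_1),\qquad\mathrm{out}(l,i_l)\to\mathrm{in}(l+1,i_{l+1})\ \ (l<k),\qquad\mathrm{out}(k,i_k)\to\text{sink}.$$
Each of $A$, $K$ and $A+K$ has at most one nonzero entry in every row and column. All three have norm $\rho$. Thus the zero baseline and every sequence of such gains are stable with $\kappa=1$.

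**The instance.** Let $L=\lfloor(T-1)/(JS)\rfloor\ge4k+2$. Form $S$ consecutive groups, each with $J$ epochs of $L$ rounds. Each group has an independent secret, which gives the comparator's gain. Each epoch has one planted sample for that secret, whose index gives $A_t$. The matrices stay fixed after the last epoch. Hence $C_T\le2(S-1)$ and $P_T\le2JS$.

Call a round *informative* if it lies in an epoch and is not among that epoch's first $2k+1$ rounds. There are at least $JSL/2$ informative rounds. Put
$$a=\tfrac12\rho^{2k+1},\qquad\beta=\frac1{5\lceil\sqrt L\rceil}.$$
Given the samples, draw independent signs $\sigma_t$. In an informative round, $\sigma_t$ has mean $\beta y_t$, where $y_t$ is the epoch's label. In every other round it has mean zero. Set
$$w_t=\tfrac12e_{\rm source}-a\sigma_te_{\rm sink},\qquad c_t(x,u)=|x_{\rm sink}|.$$

**Control as prediction.** Let $o_t=(A_tx_t+u_t)_{\rm sink}$, and let $q_t$ be $o_t/a$ clipped to $[-1,1]$. Both are determined before $\sigma_t$ is seen. The cost in round $t+1$ is
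$$|o_t-a\sigma_t|\ge a(1-q_t\sigma_t),$$
with equality when $|o_t|\le a$.

Under the comparator, the source signal advances by one edge per round and is multiplied by at most $\rho$ in magnitude on each edge. Hence $|o_t^*|\le a$ in every round. In an informative round, the signal has crossed exactly the epoch's path, so $q_t^*=\prod_ls_{l,i_l}$ and $\mathbb E[q_t^*y_t]=3/4$. Therefore
$$\mathbb E\,\mathrm{Regret}_T\ge a\beta\sum_{t\text{ informative}}\Big(\frac34-\mathbb E[q_ty_t]\Big). \tag{12}$$

**The distinguisher.** Given $J$ challenge samples, choose an informative round $t$ uniformly. Use the challenge for the group containing $t$, and generate planted samples for the other groups. Simulate the controller and accept with probability $(1+q_ty_t)/2$.

The simulation does not need the challenge secret and has polynomial overhead. It can also supply all the $A_t$ in advance. A planted challenge reproduces the instance above exactly.

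Under a null challenge, $y_t$ is an independent uniform sign. It reaches the controller only through at most $L$ signs of mean $\beta y_t$. The Kullback–Leibler divergence between signs of means $\beta$ and $-\beta$ is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. Pinsker's inequality gives
$$\mathbb E_{\rm null}[q_ty_t]\le\sqrt{3L\beta^2/2}\le\tfrac14.$$

By hardness, the two acceptance probabilities differ by at most $1/8$. In the planted case, the average of $\mathbb E[q_ty_t]$ over informative rounds is thus at most $1/2$.

We have $JSL\ge5T/6$ and $\lceil\sqrt L\rceil\le\frac32\sqrt L$. So (12) gives
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{a\beta JSL}{8}\ge\frac{\rho^{2k+1}}{200}\sqrt{TJS}.$$
The random instance does not depend on the controller's actions. Some fixed realization therefore attains this bound. ∎

### D.2 Proof of Corollary 1

**(i)** Take $N=k=J=1$. A single planted sample has the same law as a null sample, so the problem is hard for every running time. Theorem 5 applies, and $\rho^3\ge1/8$.

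**(ii)** Let $N$ be a power of two. LPN on at most $k\log_2N$ bits reduces to $\mathrm{XOR}(N,k,J)$ as follows. Pad each input with random bits and split it into $k$ blocks. The parity is then a product of $k$ table entries, one indexed by each block. To make the secret uniform, draw one uniform table $s'$ and multiply every label by $\prod_ls'_{l,i_l}$.

Take $S=1$ and $T=(4k+3)J$.

- For the first claim, take $N=2$, $k=n$, $\gamma=1/n$ and $J=n^m$. Then $(1-\gamma)^{2k+1}\ge1/32$, and the distinguisher runs in time $\mathrm{poly}(n)$.
- For the second claim, take $k=\lceil\sqrt n\rceil$, $N=2^k$, $\gamma=1/2$ and $J=2^{mk}$. Then $d$ and $(1-\gamma)^{-2k-1}$ are $2^{O(k)}$, and the distinguisher runs in time $2^{O(\sqrt n)}$.

In both cases, once the constant $m$ is large enough, the bound of Theorem 5 exceeds either proposed guarantee for all large $n$.

**(iii)** Take $N=\lfloor\sqrt d\rfloor$ and $k=\lceil1/c\rceil+\lceil\ln J/(c\ln N)\rceil$. Then $J\le N^{ck}$ and $k=O(\ln T)$.

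For small enough $c'$ and large $d$, we have $k\le N^c$, $2kN+2\le d$ and $T>(4k+2)JS$. The distinguisher runs in time $2^{O(d^{c'})}\le2^{N^c}$. Theorem 5 therefore applies, and
$$(1-\gamma)^{2k+1}\ge e^{-2\gamma(2k+1)}=\Omega\big(J^{-O(\gamma/\ln d)}\big).\qquad∎$$
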